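# Gaussian Graphical Learning with Scarce Overlap: Minimax Elementwise Rates for Blockwise Missing Multimodal Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

In blockwise missing data, each modality is often recorded for many subjects, while a pair of modalities is recorded together for only a few. Let $N$ and $m$ be these two sample sizes. For a Gaussian graphical model with $p$ variables and maximum degree $d$, Graves et al. (2026) obtain the elementwise rate $\sqrt{\log p/m}$ under irrepresentability when $m\gtrsim d^2\log p$. We show that the overlap can instead be governed by the intermodal degree $s$, even when the graph within each modality is complete. Under a bounded spectrum, $O(\log p)$ convex programs achieve the elementwise error
$$\sqrt{\log p/m}+s^2\log p/m+p/N$$
whenever $m\gtrsim s^3\log^2p$ and $N\gtrsim sp$. No further condition is used for two incomplete modalities; for more, we bound their canonical correlations. We also prove that the quadratic dependence on $s$ is unavoidable, even when the distribution of every modality is known. With abundant unpaired data, this determines the overlap needed for the rate $\sqrt{\log p/m}$ within the stated range. For unrestricted intramodal graphs, it is of order $s^4\log p$.

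## 1 INTRODUCTION

Multimodal studies rarely record every modality for every subject, and joint measurements are usually the scarce resource. Dependence within a modality, such as among the regions of one brain image, can be dense even when direct links between modalities are few. We ask whether the scarce joint measurements have to pay for this dense part of the graph.

Graves et al. (2026) proposed DSGL, which applies the graphical lasso to a positive definite modification of the covariance estimator of Yu et al. (2020). Their main result, Theorem 3.2, gives the elementwise rate $\sqrt{\log p/m}$ when $m\gtrsim d^2\log p$, under the irrepresentability condition of Ravikumar et al. (2011). Kolar and Xing (2012) and Park et al. (2021) give related plug-in guarantees. Zheng and Allen (2024) localize the relevant sample sizes to neighborhoods, but these must still exceed the squared total degree. Vinci et al. (2019) study partial identification when some pairs are never observed together.

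For $n$ complete observations and a bounded spectrum, Ren et al. (2015) obtain the optimal elementwise rate $\sqrt{\log p/n}+d\log p/n$ without irrepresentability. Other work allows dense blocks. Yuan and Zhang (2014) leave one of two diagonal blocks unrestricted. Liu et al. (2016) recover the edges between two groups with a sample size quadratic in the total number of those edges, under incoherence and a boundedness condition that excludes Gaussians. Andrade et al. (2023) study a related inverse optimal transport problem under an irrepresentability-type condition. We know of no earlier elementwise guarantee under spectral conditions whose overlap requirement depends only on the intermodal degree.

Our contributions are the following.

- We construct an estimator whose error does not depend on the intramodal degree. For bounded $s$, dense modalities and sufficient unpaired data, the overlap needed for the rate $\sqrt{\log p/m}$ falls from order $p^2\log p$ to order $\log^2p$.
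- We prove a matching lower bound. Replacing $d$ by $s$ in the complete-data rate gives the wrong answer: the effective degree is $\min(d,s^2)$.
- We obtain graph recovery at the optimal signal strength without irrepresentability.

### 1.1 NOTATION

Let $x_1,\dots,x_n$ be independent $\mathrm N(0,\Sigma)$ vectors in $\mathbb R^p$, with $p\ge3$ and $\Omega=\Sigma^{-1}$. We write $\|A\|$, $\|A\|_F$ and $\|A\|_*$ for the spectral, Frobenius and nuclear norms. The elementwise norms are $|A|_\infty$ and $|A|_1$, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. For vectors, $\|\cdot\|$ is Euclidean.

The variables are partitioned into $\mathcal I_0,\mathcal I_1,\dots,\mathcal I_M$, with $M\ge2$. The set $\mathcal I_0$, possibly empty, is recorded for everyone. The other sets are the incomplete modalities, and the block index $+$ denotes their union.

**Assumption 1.1.** *Each subject has each modality either in full or not at all. The pattern is fixed, or independent of the data and conditioned on.*

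Let $n_{ab}$ count the subjects having both modalities $a$ and $b$, and set
$$m=\min_{1\le a<b\le M}n_{ab},\qquad N=\min_{1\le a\le M}n_{aa},\qquad \lambda=\sqrt{\frac{\log p}{m}},\qquad \eta=\sqrt{\frac pN}.$$
Our $m$ is the quantity $tn$ of Graves et al. (2026). No subject needs to be complete.

### 1.2 GRAPHICAL MODELS AND INTERMODAL DEGREE

The graph joins $j\ne k$ when $\Omega_{jk}\ne0$. A pair is *intermodal* if its members lie in two different incomplete modalities. Every vertex has at most $d$ neighbors, of which at most $s$ are intermodal, where $1\le s\le d\le p-1$.

For symmetric $A$, let $A_{\mathsf C}$ keep only the intermodal entries, and let $A_{\mathsf D}=A-A_{\mathsf C}$. Since $A_{\mathsf C}$ is $A_{++}$ minus its diagonal blocks, $\|A_{\mathsf D}\|\le3\|A\|$. The same holds in nuclear norm.

### 1.3 PRELIMINARY COVARIANCE CONSTRUCTION

Given a batch of subjects, let $\mathcal B_{jk}$ consist of those having variables $j$ and $k$. Following Yu et al. (2020), put
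$$\tilde\Sigma_{jk}=|\mathcal B_{jk}|^{-1}\sum_{i\in\mathcal B_{jk}}x_{ij}x_{ik}.\tag{1}$$
We do not need this matrix to be positive semidefinite.

## 2 METHODOLOGY

### 2.1 PILOT COVARIANCE ESTIMATOR

Let $T=2+\lceil\log_2p\rceil$. Assign subjects independently to batches $0,\dots,T+1$ with probabilities
$$\pi_0=\pi_{T+1}=\tfrac14,\qquad \pi_t=\tfrac18\left(T^{-1}+2^{t-T}\right)\quad(1\le t\le T),$$
and discard the rest. Let $\tilde\Sigma^{(t)}$ be (1) computed on batch $t$, and let $\lambda_t=\lambda/\sqrt{\pi_t}$. The pilot estimator is $\hat S=\tilde\Sigma^{(0)}$.

Fix $K>1$ and $\rho\in(0,1)$. Let $\mathcal V$ be the set of symmetric matrices $V$ on the $+$ coordinates with spectrum in $[1/K,K]$ and
$$\sum_{b\ge1,\ b\ne a}V_{ab}V_{bb}^{-1}V_{ba}\preceq\rho V_{aa},\qquad a=1,\dots,M.\tag{2}$$
By Schur complements, (2) is a system of linear matrix inequalities, so $\mathcal V$ is convex.

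### 2.2 THE PRECISION MATRIX ESTIMATOR

We track errors in the convex sets
$$\mathbb B(\tau,r)=\{A+L:\ A,L\text{ symmetric},\ \|A\|\le\tau,\ \|L\|_F\le r\}.$$
The first component carries statistical error spread over all directions. The second carries the remaining large errors, and each round shrinks it. The tuning constants $C_0$ and $C_1$ are chosen sufficiently large, in that order.

**Algorithm 1.** Start from $\bar\Theta_0=I$, $\tau_0=0$ and $r_0=K\sqrt p$. For $t=1,\dots,T$, write $(\bar\Theta,\tau,r)=(\bar\Theta_{t-1},\tau_{t-1},r_{t-1})$ and do the following.

1. *Stabilize.* Put $\bar V=(\bar\Theta_{++})^{-1}$. Find $V'\in\mathcal V$ with $V'-\bar V\in\mathbb B(2K^2\tau,2K^2r)$. Obtain $W$ by adding $V'-\bar V$ to the $++$ block of $\bar\Theta^{-1}$, and set $\Theta_t=W^{-1}$.

2. *Select.* Put $Y=2\Theta_t-\Theta_t\tilde\Sigma^{(t)}\Theta_t$. Scan the unordered intermodal pairs in decreasing order of $|Y_{jk}|$. Keep a pair if each endpoint so far belongs to fewer than $s$ kept pairs. Let $\hat Z$ equal $Y$ on the kept pairs and zero elsewhere.

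3. *Complete.* Find the symmetric solution of the linear system
$$\Theta^\circ_{\mathsf C}=\hat Z,\qquad (W\Theta^\circ W)_{\mathsf D}=(2W-\hat S)_{\mathsf D}.$$

4. *Refit.* Let $\bar\Theta_t$ minimize $\langle\hat S,\Theta\rangle-\log\det\Theta$ over symmetric $\Theta$ with spectrum in $[1/(2K),2K]$, subject to
$$\|\Theta-\Theta^\circ\|_*\le C_0\sqrt s\,r^2,\qquad |(\Theta-\Theta^\circ)_{\mathsf C}|_1\le C_0s\,r^2.$$

5. *Update.* Set $\tau_t=C_1(s\lambda_t+\eta+\sqrt s\,\tau^2)$ and $r_t^2=C_1\sqrt s\,\tau_tr^2$.

With $\Theta_{T+1}=\bar\Theta_T$, **return**
$$\hat\Omega=2\Theta_{T+1}-\Theta_{T+1}\tilde\Sigma^{(T+1)}\Theta_{T+1}.$$
If any step is undefined or infeasible, return $I$.

The map $\Theta\mapsto2\Theta-\Theta\tilde\Sigma\Theta$ is the Newton step for matrix inversion, used for debiasing by Janková and van de Geer (2015). We treat the convex programs as solved exactly.

When $d<s^2$, a simpler estimator is preferable. Assign each subject to one of two halves by a fair coin, and let $\tilde\Sigma'$ and $\tilde\Sigma''$ be the resulting matrices (1). As in CLIME (Cai et al., 2011), let column $j$ of $\Theta$ minimize $|v|_1$ subject to $|\tilde\Sigma'v-e_j|_\infty\le C_0\lambda$. Set
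$$\check\Omega=\Theta+\Theta^T-\Theta^T\tilde\Sigma''\Theta.$$

### 2.3 THRESHOLDING

For either estimator, let $\varepsilon$ be its elementwise error bound in Theorem 3.2. We report an edge, with its estimated sign, when the estimated entry exceeds $\varepsilon$ in absolute value.

## 3 THEORETICAL FINDINGS

Fix $\varphi>2$. The constants $C,c>0$ may change between occurrences. They depend only on $K,\rho,\varphi$ and, for the lower bound, on $\gamma$ below. In particular, they do not depend on $M$.

### 3.1 TAIL CONDITION OF $\tilde\Sigma$

**Assumption 3.1 (Spectrum).** *The eigenvalues of $\Omega$ lie in $[1/K,K]$.*

The following routine consequence of the Hanson–Wright inequality replaces the usual entrywise tail bound.

**Theorem 3.1 (Tail Condition).** *Suppose Assumptions 1.1 and 3.1 hold. Let $A$ be fixed and symmetric, with $|\mathcal B_{jk}|\ge n_0$ whenever $A_{jk}\ne0$. For $0<x\le n_0$,*
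$$P\left(|\langle\tilde\Sigma-\Sigma,A\rangle|>C\|A\|_F\sqrt{x/n_0}\right)\le2e^{-x}.$$

### 3.2 ELEMENTWISE CONVERGENCE

**Assumption 3.2 (Coupling).** *The conditional covariance $V=(\Omega_{++})^{-1}$ satisfies (2).*

For $M=2$, this follows from Assumption 3.1 with $\rho=1-K^{-2}$, because
$$V_{aa}-V_{ab}V_{bb}^{-1}V_{ba}=\Omega_{aa}^{-1}\succeq K^{-2}V_{aa}.$$
This covers the three-modality simulation designs of Graves et al. (2026), where one modality is always recorded. For larger $M$, it suffices that each modality's squared leading canonical correlations with the others, given $\mathcal I_0$, sum to at most $\rho$.

**Theorem 3.2 (Elementwise Convergence).** *Under Assumptions 1.1 and 3.1, each statement holds with probability at least $1-p^{-\varphi}$.*

*(a) If Assumption 3.2 holds, $m\ge Cs^3\log^2p$ and $N\ge Csp$, then, for every $d$,*
$$|\hat\Omega-\Omega|_\infty\le C\left(\sqrt{\frac{\log p}m}+\frac{s^2\log p}m+\frac pN\right),\qquad \|\bar\Theta_T-\Omega\|\le C(s\lambda+\eta).$$

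*(b) If $m\ge Cd\log p$, then*
$$|\check\Omega-\Omega|_\infty\le C\left(\sqrt{\frac{\log p}m}+\frac{d\log p}m\right).$$

**Remark.** Part (a) is the main upper bound. Part (b) adapts standard complete-data arguments. It gives the rate of Graves et al. (2026) throughout their range $m\gtrsim d^2\log p$, without irrepresentability. The hypotheses are not nested: they allow sub-Gaussian data and use $\ell_\infty$ operator norms, whereas we use Gaussian data and spectral norms.

### 3.3 OPTIMALITY

Let $\mathcal U(s,d)$ be the class with degree bounds $s,d$ satisfying Assumptions 3.1 and 3.2. For a given missing pattern, define
$$\mathcal R=\inf\Big\{\varepsilon:\ \text{some estimator }\Omega'\text{ has }\sup_{\Omega\in\mathcal U(s,d)}P(|\Omega'-\Omega|_\infty>\varepsilon)\le\tfrac14\Big\}.$$
Label the modalities so that $n_{12}=m$, and put $p_*=\min(|\mathcal I_1|,|\mathcal I_2|)$.

**Theorem 3.3 (Lower Bound).** *Fix $\gamma\in(0,1)$. Suppose $p\ge C$, $p_*\ge\max(p^\gamma,s^{10})$ and $m\ge s^3\log^2p$. For every $N$, even if the distribution of each modality is known,*
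$$\mathcal R\ge c\left(\sqrt{\frac{\log p}m}+\frac{\min\{d\log p,\ s^2\log(e+d/s^2)\}}m\right).$$

The term $s^2$ has the following origin. Intermodal entries too weak to locate can add up to a perturbation of spectral norm $s\lambda$. A dense intramodal graph can concentrate the square of this perturbation in one entry of $\Omega$.

**Corollary 3.3.1 (Minimax Rate).** *Suppose in addition that $m\ge Cs^3\log^2p$ and $N\ge p\sqrt{m/\log p}$. If $d\le s^2/\log p$ or $d\ge s^2p^\gamma$, then*
$$\mathcal R\asymp\sqrt{\frac{\log p}m}+\frac{\min(d,s^2)\log p}m.$$
*Within this range, $\mathcal R\asymp\sqrt{\log p/m}$ if and only if $m\gtrsim\min(d^2,s^4)\log p$. For the remaining $d$, the upper and lower bounds differ by a factor of at most $C\log p$.*

Indeed, the extra conditions give $N\ge Csp$ and $p/N\le\lambda$. Apply Theorem 3.2(a) when $d\ge s^2$ and Theorem 3.2(b) otherwise, and compare with Theorem 3.3.

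### 3.4 GRAPHICAL RECOVERY

Let $\omega_{\min}$ be the smallest $|\Omega_{jk}|$ over the edges.

**Theorem 3.4 (Graphical Recovery).** *Under either part of Theorem 3.2, with probability at least $1-p^{-\varphi}$, thresholding reports no false edge and reports every edge with $|\Omega_{jk}|>2\varepsilon$ with its correct sign. In particular, over $\mathcal U(s,d)$ the signed graph is recovered when*
$$m\ge C(s^4\log p+s^3\log^2p),\qquad N\ge p\sqrt{m/\log p},\qquad \omega_{\min}\ge C\lambda.$$
*Under the conditions of Theorem 3.3, no procedure recovers every graph with $\omega_{\min}\ge c\lambda$ with probability $3/4$.*

## 4 DISCUSSION

Unpaired observations can pay for arbitrary dependence within modalities. The overlap then faces an effective degree of $\min(d,s^2)$, and further unpaired data cannot reduce it.

Several questions remain open. We have not determined the rate for dense modalities when $m\ll s^3\log^2p$, and we do not claim that the term $p/N$ is optimal. We also do not know whether Assumption 3.2 can be removed for $M\ge3$. The algorithm takes $s,K,\rho$ as inputs, and this paper contains no numerical study.

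## A THEORETICAL SECTION: PROOFS

### A.1 TAIL CONDITION

**Proof of Theorem 3.1.** The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that, for a standard Gaussian vector $z$, a symmetric matrix $H$ and $x>0$,
$$P\big(|z^THz-\operatorname{tr}H|>C(\|H\|_F\sqrt x+\|H\|x)\big)\le2e^{-x}.$$
Write $\langle\tilde\Sigma,A\rangle=\sum_ix_i^TA_ix_i$, where $(A_i)_{jk}=A_{jk}1\{i\in\mathcal B_{jk}\}/|\mathcal B_{jk}|$. This sum has mean $\langle\Sigma,A\rangle$. Moreover, $\sum_i\|A_i\|_F^2\le\|A\|_F^2/n_0$ and $\|A_i\|\le\|A\|_F/n_0$. Take $H$ block diagonal with blocks $\Sigma^{1/2}A_i\Sigma^{1/2}$. ∎

### A.2 THEOREM 3.2

The first two lemmas analyze the completion and selection steps.

**Lemma A.1 (Completion).** *Let $W$ be produced by Step 1. Then $W\succ0$ and $\|W\|+\|W^{-1}\|\le C$. For symmetric $Z=Z_{\mathsf C}$ and $G$, the system*
$$X_{\mathsf C}=Z,\qquad(WXW)_{\mathsf D}=G_{\mathsf D}$$
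*has a unique symmetric solution $X=\mathcal L(Z,G)$. It satisfies $\|X\|\le C(\|Z\|+\|G_{\mathsf D}\|)$, and the same inequality in nuclear norm.*

**Proof.** The Schur complement of $W_{00}$ in $W$ is $V'$. The block $W_{00}$ has spectrum in $[1/(2K),2K]$, and $F=W_{+0}W_{00}^{-1}$ has norm at most $4K^2$. Let $D$ be the block diagonal part of $V'$, and define
$$J=\begin{pmatrix}W_{00}^{-1/2}&0\\-D^{-1/2}F&D^{-1/2}\end{pmatrix},\qquad R=D^{-1/2}V'D^{-1/2}.$$
Then $W':=JWJ^T=\operatorname{diag}(I,R)$. The matrices $J,J^{-1},R,R^{-1}$ have bounded norms, which proves the first claim.

Let $\mathcal D$ be the space of symmetric matrices with $X_{\mathsf C}=0$. Block $a$ of $Jx$, and of $J^{-1}x$, depends only on blocks $0$ and $a$ of $x$. Hence $X'\mapsto J^TX'J$ is a bijection of $\mathcal D$, and its adjoint preserves $\mathcal D^\perp$. For $X=J^TX'J\in\mathcal D$, it follows that
$$(W'X'W')_{\mathsf D}=\big(J(WXW)_{\mathsf D}J^T\big)_{\mathsf D}.$$
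The $00$, $+0$ and $aa$ blocks on the left are
$$X'_{00},\qquad RX'_{+0},\qquad X'_{aa}+\sum_{b\ge1,\ b\ne a}R_{ab}X'_{bb}R_{ba}.$$
By (2), $\sum_{b\ne a}R_{ab}R_{ba}\preceq\rho I$. The last sum above therefore has norm at most $\rho\max_{b\ge1}\|X'_{bb}\|$. Choosing $a$ to attain this maximum gives
$$(1-\rho)\|X'_{++}\|\le C\|(WXW)_{\mathsf D}\|.$$
The first two blocks bound $X'_{00}$ and $X'_{+0}$. Thus $\|X\|\le C\|(WXW)_{\mathsf D}\|$ on $\mathcal D$.

Consequently, there is a unique $\mathcal SG\in\mathcal D$ with $(W(\mathcal SG)W)_{\mathsf D}=G_{\mathsf D}$, and the linear map $\mathcal S$ is bounded in spectral norm. It is self-adjoint, since $\langle\mathcal SG,G'\rangle=\langle\mathcal SG,W(\mathcal SG')W\rangle$ is symmetric in $G,G'$. By duality it is bounded in nuclear norm. Finally, $\mathcal L(Z,G)=Z+\mathcal S(G_{\mathsf D}-WZW)$. ∎

**Lemma A.2 (Selection).** *Suppose $Y=\Omega-E-Q_\infty-Q_1$, with all terms symmetric, $|E|_\infty\le\alpha$, $\|Q_\infty\|\le\beta$, $Q_1\succeq0$ and $\operatorname{tr}Q_1\le\nu$. Then Step 2 gives $\hat Z-\Omega_{\mathsf C}=Z_\infty+Z_1$, where both terms are symmetric and intermodal, and*
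$$\|Z_\infty\|\le C(s\alpha+\sqrt s\,\beta),\qquad\|Z_1\|_*\le C\sqrt s\,\nu,\qquad|Z_1|_1\le Cs\nu.$$

**Proof.** Consider the graph formed by the kept pairs and the true intermodal edges. Its neighborhoods $\Gamma_j$ have size at most $2s$. Put $\Xi=Y-\Omega$ and $\varepsilon_j=\|\Xi_{j,\Gamma_j}\|$.

Assign each rejected true edge to an endpoint $j$ that already had $s$ kept pairs when the edge was scanned. Since $j$ has at most $s$ true intermodal edges, those assigned to it can be matched injectively to false kept pairs at $j$. If $jk$ is matched to $jk'$, the scanning order gives
$$|\Omega_{jk}|\le|Y_{jk}|+|\Xi_{jk}|\le|\Xi_{jk'}|+|\Xi_{jk}|.$$
Let $F_{jk}=\Xi_{jk}/2$ on kept pairs, $F_{jk}=-\Omega_{jk}$ on edges assigned to $j$, and $F_{jk}=0$ otherwise. Then $\hat Z-\Omega_{\mathsf C}=F+F^T$, and row $j$ of $F$ has norm at most $3\varepsilon_j$.

Write $\kappa_j=(Q_1)_{jj}$. Since $|(Q_1)_{jk}|^2\le\kappa_j\kappa_k$,
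$$\varepsilon_j\le\sqrt{2s}\,\alpha+\beta+a_j,\qquad a_j=\Big(\kappa_j\sum_{k\in\Gamma_j}\kappa_k\Big)^{1/2}.$$
Cauchy–Schwarz gives $\sum_ja_j\le\sqrt{2s}\,\nu$. Split each row proportionally to write $F=F_\infty+F_1$, with row norms at most $3(\sqrt{2s}\,\alpha+\beta)$ and $3a_j$, respectively. For any $x$,
$$\|F_\infty x\|^2\le9(\sqrt{2s}\,\alpha+\beta)^2\sum_j\sum_{k\in\Gamma_j}x_k^2\le18s(\sqrt{2s}\,\alpha+\beta)^2\|x\|^2.$$
Also, $\|F_1\|_*\le3\sum_ja_j$ and $|F_1|_1\le3\sqrt{2s}\sum_ja_j$. Add transposes to conclude. ∎

We analyze each round under the bounds
$$\|(\hat S-\Sigma)_{\mathsf D}\|\le C\eta,\qquad|\hat S-\Sigma|_\infty\le C\lambda,\qquad|\Theta_t(\tilde\Sigma^{(t)}-\Sigma)\Theta_t|_\infty\le C\lambda_t.\tag{3}$$
The last bound is required whenever $\Theta_t$ is defined.

**Lemma A.3 (One Round).** *Suppose (3) holds, $\bar\Theta_{t-1}-\Omega\in\mathbb B(\tau_{t-1},r_{t-1})$ and $\tau_t\le1/(2K)$. Then round $t$ is feasible and $\bar\Theta_t-\Omega\in\mathbb B(\tau_t,r_t)$.*

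**Proof.** Use the abbreviations of Algorithm 1, and put $u=s\lambda_t+\eta+\sqrt s\,\tau^2$.

*Stabilization.* The identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$, followed by symmetrization, places both $\bar V-V$ and $\bar\Theta^{-1}-\Sigma$ in $\mathbb B(2K^2\tau,2K^2r)$. Thus $V$ is feasible in Step 1, and $W-\Sigma\in\mathbb B(4K^2\tau,4K^2r)$. Lemma A.1 and the same identity give
$$\Delta:=\Omega-\Theta_t=A+L,\qquad\|A\|\le C\tau,\quad\|L\|_F\le Cr,$$
with $A,L$ symmetric.

*Selection.* With $Q=\Delta\Sigma\Delta$,
$$2\Theta_t-\Theta_t\Sigma\Theta_t=\Omega-Q,\qquad0\preceq Q\preceq C\tau^2I+2KL^2.\tag{4}$$
Let $Q_\infty$ be $Q$ with its eigenvalues truncated at this level $C\tau^2$, and let $Q_1=Q-Q_\infty\succeq0$. Weyl's monotonicity theorem gives $\operatorname{tr}Q_1\le2K\|L\|_F^2\le Cr^2$. By (3) and Lemma A.2, $\hat Z-\Omega_{\mathsf C}=Z_\infty+Z_1$ with
$$\|Z_\infty\|\le Cu,\qquad\|Z_1\|_*\le C\sqrt s\,r^2,\qquad|Z_1|_1\le Csr^2.$$

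*Completion.* By (4), $W\Omega W=2W-\Sigma+WQW$. Hence $\Theta^\circ-\Omega=A^\circ+L^\circ$, where
$$A^\circ=\mathcal L(Z_\infty,\Sigma-\hat S-WQ_\infty W),\qquad L^\circ=\mathcal L(Z_1,-WQ_1W).$$
Lemma A.1 gives $\|A^\circ\|\le Cu$ and $\|L^\circ\|_*\le C\sqrt s\,r^2$. Also, $L^\circ_{\mathsf C}=Z_1$. None of these constants depends on $C_0$ or $C_1$. For large $C_0,C_1$, we therefore have $\|A^\circ\|\le\tau_t\le1/(2K)$, and
$$\Omega^*:=\Omega+A^\circ=\Theta^\circ-L^\circ$$
is feasible in Step 4.

*Refitting.* Put $U=\bar\Theta_t-\Omega^*$. Feasibility gives $\|U\|_*\le2C_0\sqrt s\,r^2$ and $|U_{\mathsf C}|_1\le2C_0sr^2$. The objective is $(2K)^{-2}$-strongly convex in Frobenius norm on the feasible set, so
$$\begin{aligned}\frac{\|U\|_F^2}{8K^2}&\le\langle(\Omega^*)^{-1}-\hat S,U\rangle\\&\le\big(2K^2\|A^\circ\|+\|(\hat S-\Sigma)_{\mathsf D}\|\big)\|U\|_*+|\hat S-\Sigma|_\infty|U_{\mathsf C}|_1\\&\le CC_0\sqrt s\,ur^2.\end{aligned}$$
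For large $C_1$, this gives $\|U\|_F\le r_t$. The claim follows from $\bar\Theta_t-\Omega=A^\circ+U$. ∎

**Proof of Theorem 3.2(a).** Since $\pi_tm\ge m/(8T)\ge C\log p$, Chernoff's bound shows that batch $t$ has at least $\pi_tn_{ab}/2$ subjects for every $t,a,b$, except with probability $p^{-\varphi}/2$. Condition on such an assignment.

To obtain the first bound in (3), apply Theorem 3.1 with $x=Cp$ to $(vv^T)_{\mathsf D}$, for $v$ in a $1/4$-net of the unit sphere of size at most $9^p$. Every entry involved has at least $N/8$ observations. For the second bound, apply it to single entries with $x=C\log p$.

For the third bound, condition on batches $0,\dots,t-1$. They determine $\Theta_t$, whose norm is bounded. Apply Theorem 3.1 with $x=C\log p$ to the symmetrized outer products of its columns. A union bound gives (3) for all $t\le T+1$, except with probability $p^{-\varphi}/2$.

Let $a_t=s\lambda_t+\eta$ for $1\le t\le T$. Then $a_t\le a_{t-1}\le\sqrt2a_t$ and $a_1\le s\lambda\sqrt{8T}+\eta$. The sample size conditions ensure $8C_1^2\sqrt s\,a_1\le1$. By induction,
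$$\tau_t\le2C_1a_t,\qquad C_1\sqrt s\,\tau_t\le\tfrac14,$$
because $\tau_t\le C_1a_t+\tau_{t-1}/4$. Taking $C_1\ge K$ and noting that $I-\Omega\in\mathbb B(0,r_0)$, we can apply Lemma A.3 in every round.

We have $r_t^2\le r_{t-1}^2/4$, so $r_{T-2}^2\le K^2/p$. Since $s\le p$,
$$r_T^2=C_1^2s\,\tau_T\tau_{T-1}r_{T-2}^2\le Ca_T^2.$$
As $\pi_T\ge1/8$, it follows that $\|\bar\Theta_T-\Omega\|\le\tau_T+r_T\le C(s\lambda+\eta)$. The identity in (4), used once more, gives
$$|\hat\Omega-\Omega|_\infty\le C\lambda+K\|\bar\Theta_T-\Omega\|^2\le C(\lambda+s^2\lambda^2+\eta^2).\qquad∎$$

**Proof of Theorem 3.2(b).** Put $k=d+1$ and $E=\tilde\Sigma'-\Sigma$. Use Chernoff's bound, Theorem 3.1, and a union bound over supports and nets. Except with probability $p^{-\varphi}/2$, both halves have overlap at least $m/4$, and
$$|E\Omega|_\infty\le C_0\lambda,\qquad|u^TEv|\le C\sqrt k\,\lambda\quad\text{for all $k$-sparse unit }u,v.$$
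Each column of $\Omega$ is then feasible. Hence each column $h$ of $\Delta=\Theta-\Omega$ satisfies $|h|_1\le2\sqrt k\|h\|$ and $|\tilde\Sigma'h|_\infty\le2C_0\lambda$.

Split $h$ into groups of $k$ coordinates in decreasing order of magnitude. Their Euclidean norms sum to at most $\|h\|+|h|_1/\sqrt k\le3\|h\|$. Thus $|h^TEh|\le9C\sqrt k\lambda\|h\|^2\le\|h\|^2/(2K)$, and
$$\|h\|^2/(2K)\le h^T\tilde\Sigma'h\le4C_0\sqrt k\,\lambda\|h\|.$$
So $\|h\|\le C\sqrt d\,\lambda$, and the columns of $\Theta$ have bounded norm. Finally,
$$\check\Omega-\Omega=-\Delta^T\Sigma\Delta-\Theta^T(\tilde\Sigma''-\Sigma)\Theta.$$
The entries of the first term are at most $Cd\lambda^2$ in absolute value. Conditionally on the first half, Theorem 3.1 bounds those of the second by $C\lambda$, except with probability $p^{-\varphi}/2$. ∎

### A.3 THEOREM 3.3

We use Le Cam's method with mixtures, as do Ren et al. (2015). The additional difficulty is that all our candidates must have the same distribution within each modality.

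All variables not mentioned below are independent standard normals. Because the marginals agree, only the $m$ subjects having both modalities 1 and 2 are informative. If two priors give data laws within total variation $1/4$, and their supports are at elementwise distance at least $\Delta_0$, then $\mathcal R\ge\Delta_0/2$.

Let $\bar P$ be the law of $m$ observations with covariance $\bar\Sigma$. Let $P$ be a mixture over covariances $\bar\Sigma^{1/2}(I+A)\bar\Sigma^{1/2}$, with $\|A\|\le1/2$. Gaussian integration gives
$$1+\chi^2(P\|\bar P)=\mathbb E\det(I-AA')^{-m/2},\tag{5}$$
where $A'$ is an independent copy of $A$.

**Step 1: the term $\lambda$.** Take $\bar\Sigma=I$. Choose $j$ uniformly from $\{1,\dots,p_*\}$, and give the $j$th variables of the two modalities correlation $r=\sqrt{\log p_*/(4m)}$. For large $p$, these models belong to the class. By (5),
$$\chi^2\le(1-r^2)^{-m}/p_*\le p_*^{-1/2}.$$
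Each model has one edge, of magnitude at least $r$. Hence $\mathcal R\ge c\lambda$. This proves the theorem for $s\le2$, so assume $s\ge3$.

**Step 2: parameters.** Put $d_*=\min(d,p_*^{1/4})$.

- If $d_*\ge3s^2$, take $s_0=\lfloor s/3\rfloor$, $\ell=\lfloor d_*/(3s_0)\rfloor$ and $\xi=\log(e\ell/s_0)$.
- Otherwise $d_*=d$ for large $p$. Take $s_0=\lfloor\min\{s/3,\sqrt{c_0d\log p}\}\rfloor$, $\ell=\lfloor d/(3s_0)\rfloor$ and $\xi=1$.

The small constant $c_0$ is fixed in Step 5. Put $k=s_0\ell$. For large $p$, both cases give $s_0,\ell\ge1$ and
$$3k\le d_*,\qquad\xi\le2\log p,\qquad(s_0/\ell)e^\xi\le6ec_0\log p,\tag{6}$$
$$s_0^2\xi\ge c\min\{d\log p,\ s^2\log(e+d/s^2)\}.\tag{7}$$
For (7), note that $d_*<d$ implies $d_*/s^2\ge p^{\gamma/20}$. Set $q=\lfloor p_*/(4k)\rfloor$ and $\epsilon=c_1s_0^2\xi/m$, with $c_1$ small. Then $\epsilon\le C/\log p$.

**Step 3: models with fixed marginals.** Define
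$$f(x)=\frac2{1+\sqrt{1+4x}},\qquad\psi(x)=xf(x^2).$$
For a rectangular matrix $G$, put $R=f(GG^T)G$. Since $1-xf(x)^2=f(x)$, the matrix
$$\Sigma(G)=\begin{pmatrix}I&R\\R^T&I\end{pmatrix}$$
is positive definite, and the upper right block of its inverse is $-G$. This is the Gaussian entropic transport coupling (see Janati et al., 2020).

Modality 1 indexes the rows of $G$ and contains a variable $X_0$. Modality 2 indexes the columns and contains a variable $Y_0$ and a set $\mathcal T$ of $k$ variables. Call these $k+2$ variables the *core*. There are also $2kq$ *pairs*, each with one variable in each modality, indexed by $(h,i,j)\in\{0,1\}\times[k]\times[q]$.

Fix a small constant $g>0$, depending on $K$ and $\rho$. Set
$$v=\frac{1_{\mathcal T}}{\sqrt k},\qquad w=\frac{e_{Y_0}+gv}{\sqrt{1+g^2}},\qquad\mu=\langle v,w\rangle,\qquad b_0=0,\quad b_1=g.$$
Let $B$ be a $k\times k$ matrix made of $s_0^2$ independent uniform $\ell\times\ell$ permutation blocks. It describes a random lift of a complete bipartite graph (Amit and Linial, 2002). Its row sums, column sums and spectral norm all equal $s_0$. Regard its rows $B_i$ as vectors on $\mathcal T$. Independently, draw $J_1,\dots,J_k$ independently and uniformly from $[q]$.

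Under hypothesis $h$, define $G$ as follows, with all other entries zero.

- Row $X_0$ is $g_hw^T$.
- The two variables of each pair $(h',i,j)$ are joined by the entry $b_{h'}$.
- The row of each *active* pair $(h,i,J_i)$ also contains $\theta_hB_i$ on $\mathcal T$.

Step 4 chooses $g_h=g+O(\epsilon)$ and $\delta_h=s_0\theta_h\asymp\sqrt\epsilon$.

To obtain the actual model, draw from $\mathrm N(0,\Sigma(G))$ and apply the fixed invertible map $I+ge_{Y_0}v^T$ to modality 2. The intermodal precision block becomes $-G(I-ge_{Y_0}v^T)$. Only row $X_0$ changes, and its sole nonzero entry is now
$$\Omega_{X_0Y_0}=-g_h/\sqrt{1+g^2}.\tag{8}$$
The intermodal degree is at most $s_0+1\le s$. The core and active pairs contain $k+1$ variables of modality 1 and $2k+1$ of modality 2. Each inactive pair is independent of everything else, so the total degree is at most $3k\le d$. For small $g$ and large $p$, Assumptions 3.1 and 3.2 hold. The marginals do not depend on $h,B,J$.

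The fixed map does not affect divergences, so we continue with $\Sigma(G)$.

**Step 4: matching the core exactly.** Let $u$ be the normalized indicator of the active rows. Since $B$ has constant row and column sums, $GG^T$ preserves the span of $e_{X_0}$ and $u$. On this span it equals
$$H=\begin{pmatrix}g_h^2&g_h\mu\delta_h\\g_h\mu\delta_h&b_h^2+\delta_h^2\end{pmatrix}.$$
The core part of $R$ is therefore the nonrandom row
$$g_hf(H)_{11}\,w^T+\delta_hf(H)_{12}\,v^T.$$
Both coefficients are even in $\delta_h$, hence analytic in $(g_h,z_h)$ near $(g,0)$, where $z_h=\delta_h^2$. In terms of divided differences, they equal
$$\psi(g_h)+g_h^3\mu^2f[g_h^2,g_h^2,b_h^2]z_h+O(z_h^2),\qquad g_h\mu f[g_h^2,b_h^2]z_h+O(z_h^2).$$
With $a=\sqrt{1+4x}$ and $a'=\sqrt{1+4y}$, direct calculation gives
$$f[x,y]=\frac{-8}{(1+a)(1+a')(a+a')},\qquad\frac{f[x,x,y]}{f[x,y]}=-\frac2a\left(\frac1{1+a}+\frac1{a+a'}\right).\tag{9}$$
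Since $\psi'(g)>0$, the Jacobian of the two coefficients at $(g,0)$ is triangular and invertible. By the inverse function theorem, we can make them equal to $(\psi(g),-g\mu\epsilon)$ under both hypotheses. The solutions satisfy
$$z_h=\frac{\epsilon}{|f[g^2,b_h^2]|}+O(\epsilon^2)>0,\qquad g_h=g+\frac{g^3\mu^2}{\psi'(g)}\frac{f[g^2,g^2,b_h^2]}{f[g^2,b_h^2]}\,\epsilon+O(\epsilon^2).$$
The ratio in (9) is strictly increasing in $y$. Hence
$$|g_1-g_0|\ge c\epsilon.\tag{10}$$

**Step 5: the mixtures are close.** Let $\bar\Sigma$ be block diagonal, with the common core covariance from Step 4 and with correlation $\psi(b_{h'})$ in every pair $(h',i,j)$. This reference is the same for both hypotheses. Fix $h$, and drop it from $b_h,\theta_h,\delta_h$.

Let $A=\bar\Sigma^{-1/2}(\Sigma(G)-\bar\Sigma)\bar\Sigma^{-1/2}$. It is supported on the core and active pairs, and its core block vanishes. The power series of $f$ shows that $G\mapsto f(GG^T)G$ is Lipschitz in spectral norm on $\|G\|\le1/4$. Comparing with $\theta=0$ and $g_h=g$ gives $\|A\|\le C\delta$.

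We next describe the active columns of $A$. Let $e_i$ be the coordinate vector of the $i$th active row of $G$, and put $\beta_i=(f(GG^T)-f(b^2)I)e_i$. Since $|f'|\le1$ on $[0,\infty)$, the spectral theorem gives
$$\|\beta_i\|\le\|(GG^T-b^2I)e_i\|\le\zeta:=\delta/\sqrt k+\delta\theta\sqrt{s_0}.$$
The two columns of $\Sigma(G)-\bar\Sigma$ at this pair are
$$f(b^2)\theta B_i+G^T\beta_i\quad\text{(in modality 2)},\qquad b\beta_i\quad\text{(in modality 1)}.$$
Let $\Pi$ project onto the vectors supported on $\mathcal T$ and orthogonal to $v$. Then $\|\Pi G^T\|\le\delta$ and $\theta\|(I-\Pi)B_i\|=\delta/\sqrt k$. The matrix $\bar\Sigma^{-1/2}$ is bounded, preserves each pair, and is the identity on the range of $\Pi$. Thus, for either coordinate $j$ of the $i$th active pair,
$$\|\Pi Ae_j-\alpha_j\theta\Pi B_i\|\le C\delta\zeta,\qquad\|(I-\Pi)Ae_j\|\le C\zeta,\tag{11}$$
where $|\alpha_j|\le C$ and $\alpha_j$ does not depend on $B$.

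Take an independent copy $(B',J',A')$. Let $\mathcal J=\{i:J_i=J_i'\}$, and let $U$ consist of the core and the pairs active in both draws. The supports of $A$ and $A'$ meet only in $U$, so Sylvester's determinant identity gives
$$\det(I-AA')=\det(I-A_{UU}A'_{UU}).$$
We have $\langle\Pi B_i,\Pi B_i'\rangle\le\langle B_i,B_i'\rangle$ and $\delta\theta\sqrt{s_0}\le\zeta$. Since the core blocks vanish, (11) yields
$$\operatorname{tr}(A_{UU}A'_{UU})\le C\sum_{i\in\mathcal J}\big(\theta^2\langle B_i,B_i'\rangle+\zeta^2\big),$$
$$\|A_{UU}A'_{UU}\|_F^2\le C\delta^2|\mathcal J|(\theta^2s_0+\zeta^2)\le C|\mathcal J|\zeta^2.$$
For $\|X\|\le1/2$, the logarithmic series gives $-\log\det(I-X)\le\operatorname{tr}X+\|X\|_F^2$.

Now $m\theta^2\le Cc_1\xi$. By (6) and $m\ge s^3\log^2p$,
$$m\zeta^2\le2m\theta^2s_0/\ell+2m\theta^4s_0^3\le C(\xi s_0/\ell+1).$$
For small $c_1$, (5) therefore gives
$$1+\chi^2\le\mathbb E\exp\Big(\xi\sum_{i\in\mathcal J}\langle B_i,B_i'\rangle+C|\mathcal J|(\xi s_0/\ell+1)\Big).\tag{12}$$

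Let $F$ count the agreements of two independent uniform permutations of $[\ell]$ on a fixed set of $n_1$ points. With $(\ell)_j$ denoting the falling factorial,
$$\mathbb Ee^{\xi F}=\sum_{j=0}^{n_1}\binom{n_1}j\frac{(e^\xi-1)^j}{(\ell)_j}\le\exp(n_1e^\xi/\ell).$$
Apply this to the independent permutation blocks, conditionally on $\mathcal J$. The right side of (12) is at most $\mathbb E\Lambda^{|\mathcal J|}$, where $\Lambda=\exp\{C(1+s_0e^\xi/\ell)\}$. By (6), a small $c_0$ gives $\Lambda\le p_*^{1/4}$ for large $p$. Since $|\mathcal J|$ is binomial with parameters $k$ and $1/q$,
$$1+\chi^2\le\exp(k\Lambda/q)\le\exp(Cp_*^{-1/4}).$$

For large $p$, both mixtures are within total variation $1/8$ of the same reference law. By (8) and (10), $\mathcal R\ge c\epsilon$. Combining this with (7) and Step 1 proves the theorem. ∎

### A.4 THEOREM 3.4

When the elementwise error is at most $\varepsilon$, no zero entry passes the threshold. Every entry larger than $2\varepsilon$ in absolute value passes it and keeps its sign. Under the displayed sample size conditions, Theorem 3.2(a) applies with $\varepsilon\le C\lambda$.

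For the converse, exact recovery would distinguish the empty graph from the one-edge mixture in Step 1 of Section A.3. Their total variation distance is at most $1/4$ for large $p$, so some model has error probability at least $3/8$. ∎
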